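# Selective Contamination in the Convolution Structure Density Model: Identifiability and Exact Minimax Risks

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the convolution structure density model, each observation receives additive noise with probability $\alpha$, independently of its value. We drop this independence for densities supported in a known interval $[-M,M]$, with known noise law. Under Laplace noise the density is then not identifiable. It can still be estimated under symmetric Gamma noise whose order is not an even integer, Gamma noise of non-integer shape, and Gaussian noise, even if an adversary who sees the clean sample selects the points to contaminate. In these three cases the characteristic function is recoverable up to a sharp cut-off frequency, equal respectively to $\frac{\ln n}{\pi M}$, $\frac{3\sqrt3\ln n}{8\pi M}$ and $\frac{\ln n}{M\ln\ln n}$. A linear wavelet estimator is adaptive and rate-optimal over sufficiently large Besov balls with $s>1/r$, and we find the exact asymptotic minimax $L^2$ risk over Sobolev balls. The lower bounds hold even when $\alpha\in(0,1)$ is known and the dependence is arbitrarily weak.

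**Keywords:** generalized deconvolution; selective contamination; exact minimax risk; wavelet; unique continuation

## 1. Introduction

Wavelet methods estimate a density adaptively from clean data, as shown by Donoho et al. [1]. Hesse [2] and Lepski and Willer [3,4] considered data of which only an unmarked part is noisy:
$$Z_i=X_i+\varepsilon_iY_i,\qquad i=1,\dots,n.\tag{1}$$
Here the $X_i$ are i.i.d. with unknown density $f$, the $Y_i$ are i.i.d. with known density $g$, and $\varepsilon_i\in\{0,1\}$ equals one with probability $\alpha$. Write $f^{ft}(t)=\int f(x)e^{-itx}dx$ and $G_\alpha=1-\alpha+\alpha g^{ft}$. When $\alpha<1$ and $\inf|G_\alpha|>0$, the rates are those of clean data. Cao and Zeng [5] obtained them by wavelets, up to logarithms, for densities supported in $I=[-M,M]$.

These results require $\varepsilon_i$ to be independent of $X_i$. This is explicit in [4] and implicit in [5], where only the marginal law of $\varepsilon_i$ is prescribed. Yet some values may well be more prone to misreporting than others. If $\rho(x)=P\{\varepsilon_i=1\mid X_i=x\}$, the density of $Z_i$ is
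$$h=(1-\rho)f+(\rho f)*g,\tag{2}$$
which is one equation for two unknown functions. On the other hand, the support restriction of [5] gives some information on the labels: an observation outside $I$ is certainly contaminated. We ask whether this is enough to recover $f$, and at what cost.

We know of no earlier treatment of this question. An and Hu [6] let the probability of a truthful report depend on the true value, but take the error mechanism as given. Under arbitrary contamination at a fixed level, consistency is impossible (Liu and Gao [7]).

The analytic core of our problem is to recover a function $u$ supported in $I$ from $u*g$ outside $I$. Isakov [8] has a uniqueness theorem of this type. For fractional operators, Rüland and Salo [9] and García-Ferrero and Rüland [10] proved logarithmic stability without sharp constants. Propagating smallness around a branch point is an idea used in [10]. Lemmas 3 and 4 below determine the sharp constant for our kernels. In ordinary deconvolution, Meister [11] found that compact support improves the Gaussian rate by a power of $\ln\ln n$, and Butucea and Tsybakov [12] obtained exact constants when the bias dominates.

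We assume throughout that $(Y_i)_{i\le n}$ is independent of $(X_i,\varepsilon_i)_{i\le n}$. A *selection rule* is a conditional law of $(\varepsilon_1,\dots,\varepsilon_n)$ given $(X_1,\dots,X_n)$, and $\mathcal S$ denotes the set of all rules. For $\alpha\in(0,1)$ and $\eta>0$, the much smaller set $\mathcal S_{\alpha,\eta}$, which depends on $f$, consists of the rules with conditionally independent Bernoulli$(\rho(X_i))$ labels such that
$$\int\rho f=\alpha,\qquad \sup|\rho-\alpha|\le\eta .$$
Let $\mathcal D$ be the set of densities supported in $I$, and $\mathcal D_0$ the set of its $C^\infty(\mathbb R)$ members that are positive on $(-M,M)$. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$, and $a\sim b$ if $a\lesssim b\lesssim a$.

For some familiar noises the answer is negative.

**Proposition 1.** *Suppose that $1/g^{ft}$ is a polynomial. For all $\alpha\in(0,1)$ and $\eta>0$, there are two different densities in $\mathcal D_0$ which, under suitable rules in $\mathcal S_{\alpha,\eta}$, give the same law of the sample.*

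The positive results concern three classes of noise. Below, $\beta>0$, and $A,B$ are entire functions, real on $\mathbb R$, with $A(0)\neq0$.

- **(N1)** For $y\ne0$, either $g(y)=|y|^{\beta-1}A(y)+B(y)$ with $\beta\notin\mathbb N$, or $g(y)=y^{\beta-1}A(y)\ln|y|+B(y)$ with $\beta\in\mathbb N$.
- **(N2)** $g(y)=y^{\beta-1}A(y)1_{\{y>0\}}$ with $\beta\notin\mathbb N$.
- **(N3)** $g$ is the $N(0,\sigma^2)$ density.

Conditions (N1) and (N2) also include a tail requirement, used only for lower bounds: for every $R>0$ and all sufficiently large $|y|$,
$$\sup_{z\in\mathbb C,\,|z|\le R}|g(y+z)|\le C_R\,g(y),\tag{3}$$
where $g$ is continued analytically from $y$.

The symmetric Gamma law of order $\beta$ has $g^{ft}(t)=(1+\sigma^2t^2)^{-\beta/2}$. Its density is proportional to $|y|^\nu K_\nu(|y|/\sigma)$, with $\nu=(\beta-1)/2$. By the expansions of the Bessel function $K_\nu$ at zero and infinity, it satisfies (N1) unless $\beta$ is an even integer. The Gamma law of shape $\beta$ satisfies (N2) unless $\beta$ is an integer. All the excluded cases, among them Laplace and exponential noise, fall under Proposition 1.

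Define
$$T_n=\frac{\ln n}{\pi M}\ \text{ under (N1)},\qquad T_n=\frac{3\sqrt3\,\ln n}{8\pi M}\ \text{ under (N2)},\qquad T_n=\frac{\ln n}{M\ln\ln n}\ \text{ under (N3)}.$$

Our estimators start from a minimum distance fit in the manner of Deely and Kruse [13]. Let $\|\nu\|_K=\sup_x|\nu(-\infty,x]|$, and let $\mathbb P_n$ be the empirical measure of the $Z_i$. Fix a finite grid in $I$ such that each $x\in I$ has a grid point $x'$ with $\|g(\cdot-x)-g(\cdot-x')\|_K\le1/n$. Let $(\hat\mu_0,\hat\mu_1)$ minimize
$$\|\mathbb P_n-\nu_0-\nu_1*g\|_K\tag{4}$$
over nonnegative measures of combined mass one, with $\nu_0$ carried by the observations in $I$ and $\nu_1$ by the grid. This is a linear programme, and we take the solution of least Euclidean norm. Put $\hat\mu=\hat\mu_0+\hat\mu_1$.

In the next three theorems, one of (N1)–(N3) holds, and $\alpha\in(0,1)$ and $\eta>0$ are fixed.

**Theorem 1.** *Let $\delta\in(0,1)$.*

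*(i) For every $N>0$,*
$$\sup_{f\in\mathcal D}\sup_{\mathcal S}E\sup_{|t|\le(1-\delta)T_n}|\hat\mu^{ft}(t)-f^{ft}(t)|\lesssim(\ln n)^{-N}.$$

*(ii) With the infimum taken over all estimators,*
$$\liminf_{n\to\infty}\ \inf_{\hat a}\sup_{f\in\mathcal D}\sup_{\mathcal S_{\alpha,\eta}}E\big|\hat a-f^{ft}((1+\delta)T_n)\big|>0 .$$

Next, let $\varphi$ be a Meyer scaling function, so that $\varphi^{ft}$ is smooth and supported in $[-\frac{4\pi}3,\frac{4\pi}3]$. Write $\varphi_{jk}=2^{j/2}\varphi(2^j\cdot-k)$, and let $j$ be the largest integer with $\frac{4\pi}32^j\le T_n/2$. The linear wavelet estimator is
$$\hat f_n=1_I\sum_{k\in\mathbb Z}\hat\alpha_{jk}\varphi_{jk},\qquad\hat\alpha_{jk}=\int\varphi_{jk}\,d\hat\mu .$$
As in [5], let $B^s_{r,q}(L,M)=\{f\in\mathcal D:\|f\|_{B^s_{r,q}}\le L\}$. For a class $\mathcal F$ of densities and a set $\mathcal R$ of rules, put
$$R_{n,p}(\mathcal F,\mathcal R)=\inf_{\hat f}\sup_{f\in\mathcal F}\sup_{\mathcal R}E\|\hat f-f\|_p^p .$$

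**Theorem 2.** *Let $r,q\in[1,\infty]$, $p\in[1,\infty)$, $s>\frac1r$ and $s'=s-(\frac1r-\frac1p)_+$. Then*
$$\sup_{f\in B^s_{r,q}(L,M)}\sup_{\mathcal S}E\|\hat f_n-f\|_p^p\lesssim T_n^{-s'p}.$$
*If $L$ exceeds the Besov norm of some member of $\mathcal D_0$, then $R_{n,p}(B^s_{r,q}(L,M),\mathcal S_{\alpha,\eta})\gtrsim T_n^{-s'p}$.*

For the exact constant, define
$$|f|_s^2=\frac1{2\pi}\int|t|^{2s}|f^{ft}(t)|^2dt,\qquad L_*=\inf_{f\in\mathcal D}|f|_s,\qquad W^s(L,M)=\{f\in\mathcal D:|f|_s\le L\}.$$

**Theorem 3.** *Let $s>0$ and $L>L_*$. For both $\mathcal R=\mathcal S$ and $\mathcal R=\mathcal S_{\alpha,\eta}$,*
$$R_{n,2}(W^s(L,M),\mathcal R)=\big(L^2-L_*^2+o(1)\big)\,T_n^{-2s}.$$
*One estimator, which does not depend on $s,L,\alpha,\eta$, attains this risk.*

**Remark 1.** Under (N1) the exact risk is $(L^2-L_*^2)(\pi M/\ln n)^{2s}$ to first order, whatever the order and scale of the noise. For $\alpha=0$ or $\alpha=1$ the labels are constant, and Gamma-type noise allows the polynomial rates of [5]. Thus selective contamination of any fixed fraction $\alpha\in(0,1)$ is far more harmful than contamination of the whole sample.

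**Remark 2.** The estimator $\hat f_n$ uses neither $\alpha$ nor the parameters $s,r,q,L$. In contrast with [5], thresholding cannot improve its rate, even for $r<p$.

We also determine how much dependence the clean-data rate tolerates.

**Corollary 1.** *In the setting of Theorem 3, suppose that $\inf|G_\alpha|>0$, as is the case for symmetric Gamma and Gaussian noise. For any sequence $\eta_n\in(0,1]$,*
$$R_{n,2}(W^s(L,M),\mathcal S_{\alpha,\eta_n})\sim n^{-\frac{2s}{2s+1}}+\min\{\eta_n^2,T_n^{-2s}\}.$$

## 2. Preliminaries

For $d>0$ and $\operatorname{Im}z>0$, let $\omega_d(z)=\frac1\pi\arg\frac{d+z}{d-z}\in(0,1)$, and put $\omega_0=1$. The function $\omega_d$ is harmonic. Its boundary values are $0$ on $(-d,d)$ and $1$ outside $[-d,d]$, and
$$\cot\pi\omega_d(z)=\frac{d^2-|z|^2}{2d\operatorname{Im}z}.\tag{5}$$
In particular, $\omega_d=1/2$ on $|z|=d$, and $\omega_d\to0$ uniformly on bounded sets as $d\to\infty$. The first lemma is a form of the two-constants theorem.

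**Lemma 1.** *Let $0\le d<R$ and $\ell\ge0$. Let $F$ be holomorphic in $\{|z|<R,\ \operatorname{Im}z>0\}$ and continuous on its closure. If $|F|\le C$, and $|F(x)|\le Ce^{-\ell}$ for real $x$ with $d\le|x|\le R$, then $|F|\le C\exp\{-\ell(\omega_d-2\omega_R)\}$.*

**Proof.** The function $\ln|F/C|+\ell(\omega_d-2\omega_R)$ is subharmonic and bounded above. Its boundary values are nonpositive except possibly at $\pm d,\pm R$. The maximum principle applies. □

A quantity depending on a large parameter $T$ is called *negligible* if it is $O(T^{-N})$ for every $N$. The parameter is $\tau$ in Lemma 3 and $T_n$ afterwards.

**Lemma 2.** *Let $\chi\in C_c^\infty(\mathbb R)$ and $0<a<a'$. Suppose that $|F^{ft}(t)|\le C(1+|t|)^m$ with $C,m$ independent of $T$, and that $F^{ft}$ is negligible on $|t|\le a'T$. Then $(\chi F)^{ft}$ is negligible on $|t|\le aT$.*

**Proof.** We have $2\pi(\chi F)^{ft}=\chi^{ft}*F^{ft}$, and $\chi^{ft}$ decays faster than any power. □

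The upper bounds rest on the following stability estimate.

**Lemma 3.** *Let $\tau=\frac{2\ell}{\pi M}$, $\frac{3\sqrt3\,\ell}{4\pi M}$ or $\frac{2\ell}{M\ln\ell}$ under (N1), (N2) or (N3), respectively, and let $\delta\in(0,1)$. Suppose that $u$ is real and supported in $I$, that $|u|\le1$, and that $|u*g(x)|\le e^{-\ell}$ for $|x|\ge M$. Then, as $\ell\to\infty$, $u^{ft}$ is negligible on $|t|\le(1-\delta)\tau$, uniformly in $u$.*

**Proof.** Steps 1–3 treat (N1) and (N2), and Step 4 treats (N3).

*Step 1: continuation.* Let $g_+$ be the holomorphic continuation of $g|_{(0,\infty)}$ to $\mathbb C\setminus(-\infty,0]$, and put
$$W(z)=\int u(y)g_+(z-y)\,dy,\qquad\operatorname{Im}z>0 .$$
Since $\beta>0$, $W$ extends continuously to the real axis and is bounded on bounded sets, uniformly in $u$. Also $W=u*g$ on $[M,\infty)$. Set $\omega(z)=\omega_M(z)$ under (N1), and $\omega(z)=\omega_{\sqrt{2M}}(\sqrt{z+M})$ under (N2). We claim that, for every $\kappa>0$,
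$$|W(z)|\lesssim e^{-\ell(\omega(z)-\kappa)}\qquad\text{for }|\operatorname{Re}z|\le3M,\quad 0\le\operatorname{Im}z\le M.\tag{6}$$

Under (N2), take $\arg(z-y)\in(0,2\pi)$ to continue $W$ to $\mathbb C\setminus[-M,\infty)$. On both sides of the cut, $|W(x)|=|u*g(x)|$ for $x\ge M$. Lemma 1, applied to $W(\zeta^2-M)$ with $d=\sqrt{2M}$ and a large fixed $R$, gives (6).

Under (N1), we must first bound $W$ on the left of $I$. Define the entire function $Q=u*B$ if $\beta\notin\mathbb N$, and $Q=u*(y^{\beta-1}A)$ if $\beta\in\mathbb N$. Writing $\log(e^\zeta-y)=\zeta+\log(1-ye^{-\zeta})$ continues $\widetilde W(\zeta)=(u*g)(e^\zeta)$ to the half-plane $\operatorname{Re}\zeta>\ln M$. There
$$\widetilde W(\zeta+2\pi i)-e^{2\pi i\beta}\widetilde W(\zeta)=c\,Q(e^\zeta),$$
with $c=1-e^{2\pi i\beta}$ or $c=2\pi i$, respectively. In both cases $c\ne0$.

Fix $R>16$ and apply Lemma 1 with $d=0$ to the half-disc of radius $R$ centred at $\zeta_0=\ln(2M)+R$. Since $2\omega_R(iy)\le16/R$ for $0\le y\le4\pi$, we get $|\widetilde W(\zeta_0+iy)|\lesssim e^{-(1-16/R)\ell}$ for these $y$. Hence $Q$ obeys the same bound on the circle $|z|=2Me^R$, and therefore inside it.

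For $x\le-M$, the formulas in (N1) give
$$W=e^{i\pi(\beta-1)}\,u*g+(1-e^{i\pi(\beta-1)})Q\quad\text{or}\quad W=u*g+i\pi Q,$$
respectively. Thus $|W(x)|\lesssim e^{-(1-16/R)\ell}$ for $M\le|x|\le2Me^R$. A second application of Lemma 1, with $d=M$ and radius $2Me^R$, gives (6) when $R$ is large enough.

*Step 2: low frequencies.* Let $c_0=\tau/\ell$, which is a constant. We show that, for $b>0$ and real $x$,
$$\cot\pi\omega(x+ib)\le(\pi c_0b)^{-1}.$$
Under (N1) this is immediate from (5). Under (N2), write $\sqrt{x+ib+M}=\xi+i\xi'$ and $d^2=2M$, so that $2\xi\xi'=b$. Then (5) bounds the cotangent by
$$\frac{\xi(d^2-\xi^2)}{db}\le\frac{4M}{3\sqrt3\,b},$$
as required. In both cases, (5) also gives $\omega\ge1/2$ on $|\operatorname{Re}z|=3M$.

Fix $b\in(0,M)$ so small that $\frac1\pi\arctan(\pi c_0b)>(1-\frac\delta2)c_0b$, and take $\kappa$ smaller than the difference. Move the integral below to the other three sides of the rectangle $[-3M,3M]\times[0,b]$. There $\omega\ge\frac1\pi\arctan(\pi c_0b)$ and $|e^{-itz}|\le e^{|t|b}$. By (6), for some $c>0$,
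$$\Big|\int_{-3M}^{3M}W(x)e^{-itx}dx\Big|\lesssim e^{-c\ell},\qquad|t|\le(1-\tfrac\delta2)\tau .$$
The range of $t$ is symmetric, so the same bound holds for $J^{ft}(t)$, where $J=1_{[-3M,3M]}\operatorname{Im}W$.

*Step 3: inversion.* On the real line $\operatorname{Im}W=u*V$, where $V(y)=c'|y|^{\beta-1}A(y)1_{\{y<0\}}$. Here $c'=\sin\pi(\beta-1)$ if $\beta\notin\mathbb N$, and $c'=(-1)^{\beta-1}\pi$ otherwise, so $c'\neq0$.

Let $\Phi_a$, $a\in\mathbb R$, be the Riemann–Liouville distributions. They satisfy $\Phi_a=|y|^{a-1}1_{\{y<0\}}/\Gamma(a)$ for $a>0$ and $\Phi_a*\Phi_{a'}=\Phi_{a+a'}$, and $\Phi_0$ is the Dirac mass. Expanding $A$ in its Taylor series gives
$$V=\Phi_\beta*\big(c'A(0)\Gamma(\beta)\Phi_0+V_1\big),$$
with $V_1$ locally bounded and supported in $(-\infty,0]$. The second factor is inverted by the Neumann series for Volterra kernels. So $V$ has a convolution inverse $V^{-1}$, a distribution supported in $(-\infty,0]$.

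Since $u*V-J$ is supported in $(-\infty,-3M]$, we have $u=J*V^{-1}$ on $(-3M,\infty)$. Take $\chi\in C_c^\infty(-2M,2M)$ equal to one on $I$, and $\chi_1\in C_c^\infty$ equal to one on $[-6M,6M]$. Then $u=\chi\cdot(J*(\chi_1V^{-1}))$. The fixed distribution $\chi_1V^{-1}$ has compact support, so its Fourier transform grows at most polynomially. Step 2 and Lemma 2 give the conclusion.

*Step 4: Gaussian noise.* Put $\tilde u=ue^{-y^2/2\sigma^2}$ and $H(z)=\int\tilde u(y)e^{zy}dy$, so that $u*g(x)=g(x)H(x/\sigma^2)$. Let $R=\sqrt\ell/\ln\ell$ and $R_1=R/\ln\ell$. Then $|H|\le e^{o(\ell)}$ on $|z|\le R$, and $|H(x)|\le e^{-\ell+o(\ell)}$ for real $x$ with $M/\sigma^2\le|x|\le R$. Lemma 1, (5) and conjugation give $|H|\le e^{-\ell+o(\ell)}$ on $|z|=R_1$.

Let $D=(1-\frac\delta4)M\tau$. By Cauchy's estimates, uniformly in $j\le D$,
$$\Big|\int\tilde u(y)y^jdy\Big|\le j!\,R_1^{-j}e^{-\ell+o(\ell)}\le e^{-\delta\ell/4+o(\ell)} .$$
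The coefficients of the polynomial $\cos(j\arccos(y/M))$ have absolute sum at most $C^j=e^{o(\ell)}$. Its integral against $\tilde u$ therefore obeys the same bound.

On $I$, expand $e^{-ity}=\sum_{j\ge0}c_j\cos(j\arccos(y/M))$. Shifting the contour in the formula for the cosine coefficients gives $|c_j|\le2e^{M|t|\sinh b-jb}$ for every $b\ge0$. Let $|t|\le(1-\frac\delta2)\tau$. Use $b=0$ for $j\le D$ and a small fixed $b$ for $j>D$. This yields $|\tilde u^{ft}(t)|\lesssim e^{-cD}$ with $c>0$. Finally, $u=\chi e^{y^2/2\sigma^2}\tilde u$, and Lemma 2 applies. □

The next lemma builds waves just above the frequency $T_n$ that cannot be detected from outside $I$. Under (N1) they resemble the generalized eigenfunctions of the finite Hilbert transform [14]. Under (N3) we use the standard device of moment matching (see, e.g., [15]).

Fix $f_0\in\mathcal D_0$. Put $h_0=(1-\alpha)f_0+\alpha f_0*g$ and $\|F\|_{h_0}^2=\int F^2/h_0$, with $0/0=0$.

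**Lemma 4.** *Fix $\delta\in(0,1]$ and an integer $m\ge1$. There are $0<M_0<M_1<M$, a point $x_0$, and a nonnegative $\chi\in C_c^\infty(-M_0,M_0)$ equal to one near $x_0$, with the following property. For $t\in[(1+\delta)T_n,3T_n]$ there is a real function $u_t\in C^m(\mathbb R)$, supported in $[-M_0,M_0]$ and continuous in $t$, such that, uniformly in $t$,*

*(a) $\|u_t-\chi\cos(t(\cdot-x_0))\|_{C^m}$ is negligible;*

*(b) $|\int u_t|+\|1_{\{|x|\ge M_1\}}\,u_t*g\|_{h_0}=o(n^{-1/2})$.*

**Proof.** Parametrize $(-M_0,M_0)$ by $y=M_0\gamma(\xi)$, and let $\gamma^*=\max|\gamma'|$, according to this table.

| Noise | $\gamma(\xi)$ | Range of $\xi$ | $\gamma^*$ | $M\gamma^*T_n$ |
|---|---|---|---|---|
| (N1) | $\tanh\xi$ | $\mathbb R$ | $1$ | $(\ln n)/\pi$ |
| (N2) | $2\tanh^2\xi-1$ | $(0,\infty)$ | $8/(3\sqrt3)$ | $(\ln n)/\pi$ |
| (N3) | $\cos\xi$ | $(0,\pi)$ | $1$ | $\ln n/\ln\ln n$ |

Let $x_0$ correspond to the maximizer of $|\gamma'|$. Choose $M_0$ so close to $M$, and $\operatorname{supp}\chi$ so close to $x_0$, that
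$$(1+\delta)M_0|\gamma'|\ge(1+\tfrac{3\delta}4)M\gamma^*\quad\text{on }\operatorname{supp}\chi.$$
Take any $M_1\in(M_0,M)$ and put $K=(1+\frac\delta2)M\gamma^*T_n$.

Let $w(y)=(1-y^2/M_0^2)_+^{m+1/2}$. Define $U_k=we^{ik\xi}$ under (N1), and $U_k=w\cos k\xi$ otherwise. Since $|\xi^{(j)}(y)|\lesssim(M_0^2-y^2)^{-j}$ for $j\ge1$, we have $U_k\in C^m(\mathbb R)$ and $\|U_k\|_{C^m}\lesssim(1+|k|)^m$.

As a function of $\xi$, $\chi\cos(t(\cdot-x_0))/w$ is smooth and compactly supported. Expand it in a Fourier integral, a cosine integral or a cosine series, respectively. This gives
$$\chi\cos(t(\cdot-x_0))=\int c_t(k)U_k\,dk,$$
where the integral is a sum under (N3). The coefficients $c_t(k)$ are uniformly bounded. For $|k|\le K$, the phases $\pm tM_0\gamma(\xi)\pm k\xi$ have first derivative of modulus at least $\delta M\gamma^*T_n/4$ on the support, and higher derivatives $O(T_n)$. Repeated integration by parts shows that $c_t(k)$ is negligible for these $k$. Therefore
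$$u_t=\int_{|k|>K}c_t(k)U_k\,dk$$
is real and satisfies (a).

We prove (b) first under (N1) and (N2). For $|x|\ge M_1$,
$$U_k*g(x)=\int_{\mathbb R}e^{ik\xi}\,\Omega(\xi)\,g(x-M_0\gamma(\xi))\,d\xi .$$
Here $\Omega$ is a constant multiple of $\operatorname{sech}^{2m+3}\xi$ under (N1), and of $\tanh^{2m+2}\xi\operatorname{sech}^{2m+3}\xi$ under (N2). In the second case we used that $\Omega$ and $\gamma$ are even.

On the strip $|\operatorname{Im}\xi|\le(1-\frac\delta4)\frac\pi2$, the function $\Omega$ is holomorphic and decays exponentially. The image of this strip under $M_0\gamma$ has compact closure $E$. The set $E$ does not meet $(M_0,\infty)$, and under (N1) it does not meet $(-\infty,-M_0)$ either. Under (N2), $U_k*g(x)=0$ for $x\le-M_1$. We may therefore shift the contour to an edge of the strip and obtain
$$|U_k*g(x)|\lesssim e^{-(1-\delta/4)\pi|k|/2}\,\bar g(x),\qquad\bar g(x)=\sup_{z\in E}|g(x-z)|,$$
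where $g$ is continued from the half-line containing $x$. The same shift bounds $|\int U_k|$ by a constant times the same exponential.

The function $\bar g$ is locally bounded on $|x|\ge M_1$, and it vanishes for $x\le -M_1$ under (N2). By analyticity, $g>0$ almost everywhere on $\mathbb R$ under (N1), and on $(0,\infty)$ under (N2). So $h_0$ is continuous and positive on $\mathbb R$, respectively on $(0,\infty)$. For large $|x|$, (3) gives $\bar g\lesssim g\lesssim f_0*g$. Hence $\|1_{\{|x|\ge M_1\}}\bar g\|_{h_0}<\infty$. Integrating over $|k|>K$ bounds the left side of (b) by a multiple of $n^{-(1-\delta/4)(1+\delta/2)/2}=o(n^{-1/2})$.

Under (N3), $\int_0^\pi\sin^{2m+2}\xi\,\cos^j\xi\,\cos k\xi\,d\xi=0$ when $j+2m+2<k$. Thus the moments $a_j=\int u_ty^jdy$ vanish for $j\le K-2m-2$, and $|a_j|\lesssim M^j$ for all $j$ by (a). Consequently,
$$\int\frac{(u_t*g)^2}g=\iint u_t(y)u_t(y')e^{yy'/\sigma^2}dy\,dy'=\sum_j\frac{a_j^2}{\sigma^{2j}j!}\le e^{-(1+o(1))K\ln K}=n^{-1-\delta/2+o(1)}.$$
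Since $f_0$ charges both half-lines, $h_0\gtrsim g$, and (b) follows. □

We use two perturbations. The first is the wave
$$\phi_1=\chi\cos(t_n(\cdot-x_0)),\qquad t_n=(1+\delta)T_n.$$
The second, for which we take $\delta=1$, is the spike
$$\phi_2=\chi\int_2^3b(\lambda)\cos(\lambda T_n(\cdot-x_0))\,d\lambda,$$
where $b\in C_c^\infty(2,3)$ is a fixed probability density. For $0<s<m$,
$$\|\phi_1\|_p\sim1,\quad\|\phi_1\|_{B^s_{r,q}}\lesssim T_n^s,\quad\|\phi_2\|_p\sim T_n^{-1/p},\quad\|\phi_2\|_{B^s_{r,q}}\lesssim T_n^{s-1/r}.\tag{7}$$
The Besov bounds follow from the inequality $\|\phi\|_{B^s_{r,q}}\lesssim\|\phi\|_r^{1-s/m}\|\phi\|_{W^m_r}^{s/m}$.

**Lemma 5.** *Let $\phi=\phi_1$ or $\phi_2$. There are constants $C,\theta_0>0$ and functions $v=v_n$ with the following properties.*

*(a) $\|v-\phi\|=o(\|\phi\|)$ in each of $L^p$, $H^s$ and $B^s_{r,q}$, for $0<s<m$.*

*(b) For $0<\theta\le\theta_0$, the functions $f_\pm=f_0\pm\theta v$ belong to $\mathcal D$. Under suitable rules in $\mathcal S_{\alpha,C\theta}$, the total variation distance between the two laws of the sample tends to zero, uniformly in $\theta$.*

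**Proof.** Let $u=u_{t_n}$ or $u=\int b(\lambda)u_{\lambda T_n}d\lambda$, respectively. Take $\chi_1\in C_c^\infty(-M,M)$ with $0\le\chi_1\le1$ and $\chi_1=1$ on $[-M_1,M_1]$. Put
$$c_1=\int u,\qquad c_2=\int(1-\chi_1)(u*g),\qquad v=u-\chi_1\cdot(u*g)-c_2f_0 .$$
Lemma 4(b) and the Cauchy–Schwarz inequality give $c_1,c_2=o(n^{-1/2})$. Moreover, $\int v=0$ and $|u|+|v|\lesssim f_0$.

By Lemma 4(a), $v=\phi-\chi_1\cdot(\phi*g)$ up to a term that is supported in $I$ and negligible in $C^m$. Write $g=g_1+g_2$ with $g_1\in C_c^\infty$ and $\|g_2\|_1$ as small as we please. The transform $\phi^{ft}$ is bounded, and negligible on $|t|\le T_n/2$, so $\phi*g_1$ is negligible in $C^m$. In each of the stated norms, $\|\chi_1\cdot(\phi*g_2)\|\lesssim\|g_2\|_1\|\phi\|$ and $\|\phi\|\gtrsim T_n^{-1}$. This proves (a).

For small $\theta$ we have $f_\pm\ge f_0/2$, so $f_\pm\in\mathcal D$. Define $\rho_\pm$ on $(-M,M)$ by
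$$\rho_\pm f_\pm=\alpha f_0\pm\theta(u-c_1f_0).$$
Then $\int\rho_\pm f_\pm=\alpha$ and $|\rho_\pm-\alpha|\le C\theta$. In particular, $0\le\rho_\pm\le1$ if $\theta_0$ is small. By (2),
$$h_\pm-h_0=\pm\theta\big[(1-\chi_1)(u*g)+(c_1-c_2)f_0-c_1f_0*g\big].$$
Since $\|f_0\|_{h_0}\le(1-\alpha)^{-1}$ and $\|f_0*g\|_{h_0}\le\alpha^{-1}$, we get $\|h_\pm-h_0\|_{h_0}^2=o(1/n)$. The chi-square divergence of each product law from $h_0^{\otimes n}$ therefore tends to zero, which proves (b). □

For any seminorm, any $p\ge1$ and any estimator, the triangle inequality and Lemma 5(b) give the two-point bound
$$\max_\pm E_\pm\|\hat f-f_\pm\|^p\ge(1-o(1))\,\theta^p\|v\|^p.\tag{8}$$

## 3. Proofs of Main Results

**Proof of Proposition 1.** Take $f_0\in\mathcal D_0$ and a nonzero real $w\in C_c^\infty(-M,M)$ with $\int w=0$. Define $u$ by $u^{ft}=w^{ft}/g^{ft}$. Then $u$ is a real linear combination of $w$ and its derivatives, with $u*g=w$, $\int u=0$ and $u\ne w$. For small $|\theta|$, put
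$$f_\theta=f_0+\theta(u-w),\qquad\rho_\theta f_\theta=\alpha f_0+\theta u.$$
We obtain distinct members of $\mathcal D_0$ with rules in $\mathcal S_{\alpha,\eta}$. By (2), $h$ does not depend on $\theta$. □

**Proof of Theorem 1.** (i) Let $\mu_e=\frac1n\sum_{i:\varepsilon_i=e}\delta_{X_i}$ for $e=0,1$, and condition on all the pairs $(X_i,\varepsilon_i)$. The contaminated observations are then independent, and $\mathbb P_n-\mu_0$ has mean $\mu_1*g$. Apply Hoeffding's inequality at points that split $\mu_1*g$ into $n$ parts of equal mass, and use monotonicity between them. With probability at least $1-2ne^{-2\ln^2n}$,
$$\|\mathbb P_n-\mu_0-\mu_1*g\|_K\le n^{-1/2}\ln n+n^{-1}.$$
The complementary event contributes negligibly, because the loss is at most $2$.

Rounding $\mu_1$ to the grid makes $(\mu_0,\mu_1)$ admissible in (4), and changes the criterion by at most $1/n$. Set $u=\hat\mu_1-\mu_1$, $v=\hat\mu_0-\mu_0$ and $\Delta=v+u*g$. On the above event, for large $n$,
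$$\|\Delta\|_K\le3n^{-1/2}\ln n.$$

Fix $M'>M$ close to $M$. Let $b=1/T_n$ and $w(x)=u((x-b,x+b])$. Then $|w|\le1$, and $w$ is supported in $[-M',M']$ for large $n$. Since $v$ is carried by $I$,
$$|w*g(x)|=|\Delta((x-b,x+b])|\le6n^{-1/2}\ln n=:e^{-\ell}\qquad(|x|\ge M').$$
Apply Lemma 3 with $M'$ in place of $M$. Its cut-off is $\tau=(M/M'+o(1))T_n$, so $w^{ft}$ is negligible on $|t|\le(1-\frac\delta2)T_n$ if $M'$ is close enough to $M$. On this band, $w^{ft}(t)=2u^{ft}(t)\sin(bt)/t$ and $|2\sin(bt)/t|\ge b$. Hence $u^{ft}$ is negligible there too.

Take $\chi\in C_c^\infty$ equal to one on $I$. Then $v=\chi\Delta-\chi\cdot(u*g)$. Integration by parts gives $|(\chi\Delta)^{ft}(t)|\lesssim(1+|t|)\|\Delta\|_K$, and Lemma 2 applies to $u*g$. Thus $v^{ft}$ is negligible on $|t|\le(1-\delta)T_n$.

Finally, $\hat\mu-f=u+v+(\mu_0+\mu_1-f)$, and $\mu_0+\mu_1$ is the empirical measure of the $X_i$. The transform of the last term is at most $2M|t|\,\|\mu_0+\mu_1-f\|_K$ in modulus. This Kolmogorov distance has expectation $O(n^{-1/2})$ by the Dvoretzky–Kiefer–Wolfowitz inequality. No constant depends on $f$ or on the rule.

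(ii) Use Lemma 5 with $\phi_1$ and a fixed $\theta\le\min\{\theta_0,\eta/C\}$. Since $\|v-\phi_1\|_1\to0$, we have $|v^{ft}(t_n)|\to\frac12\int\chi>0$. Apply (8) to the seminorm $F\mapsto|F^{ft}(t_n)|$. □

Below we write $\mathcal E_\delta=\sup_{|t|\le(1-\delta)T_n}|\hat\mu^{ft}(t)-f^{ft}(t)|$. Since $\mathcal E_\delta\le2$, Theorem 1(i) shows that $E\mathcal E_\delta^p$ is negligible for every $p\ge1$.

**Proof of Theorem 2.** Let $\alpha_{jk}=\int\varphi_{jk}f$ and $P_jf=\sum_k\alpha_{jk}\varphi_{jk}$. The function $\varphi_{jk}^{ft}$ is supported in $|t|\le T_n/2$ and has $L^1$ norm of order $2^{j/2}$. Hence $|\hat\alpha_{jk}-\alpha_{jk}|\lesssim2^{j/2}\mathcal E_{1/2}$. Together with $\sum_k|\varphi_{jk}|\lesssim2^{j/2}$, this gives
$$\|\hat f_n-f\|_p\lesssim T_n\mathcal E_{1/2}+\|P_jf-f\|_{L^p(I)}.$$

We use the standard bound $\|P_jf-f\|_r\lesssim2^{-js}\|f\|_{B^s_{r,q}}$ [16]. Combine it with Hölder's inequality when $r>p$, and with the embedding $B^s_{r,q}\hookrightarrow B^{s'}_{p,q}$ when $r\le p$. The last term above is then $O(T_n^{-s'})$, which proves the upper bound.

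For the lower bound, take $f_0\in\mathcal D_0$ of Besov norm less than $L$, and let $\delta=1$ and $m>s$. Apply Lemma 5 with $\phi_1$ and $\theta=cT_n^{-s}$ if $r\ge p$, and with $\phi_2$ and $\theta=cT_n^{1/r-s}$ if $r<p$. By (7), $f_\pm\in B^s_{r,q}(L,M)$ for small $c$, and $\theta\|v\|_p\sim T_n^{-s'}$. Since $\theta\to0$, the rules eventually belong to $\mathcal S_{\alpha,\eta}$. Inequality (8) completes the proof. □

**Proof of Theorem 3.** As $\mathcal S_{\alpha,\eta}\subset\mathcal S$, it suffices to prove the upper bound for $\mathcal S$ and the lower bound for $\mathcal S_{\alpha,\eta}$.

By Theorem 1(i) and a diagonal argument, there is a sequence $\delta_n\to0$, depending only on $g$ and $M$, such that $E\mathcal E_{\delta_n}^2$ is negligible uniformly over $\mathcal D$ and $\mathcal S$. Put $T=(1-\delta_n)T_n$ and define $\tilde f_n$ by $\tilde f_n^{ft}=\hat\mu^{ft}1_{[-T,T]}$. For $f\in W^s(L,M)$, Plancherel's formula gives
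$$\|\tilde f_n-f\|_2^2\le\frac T\pi\mathcal E_{\delta_n}^2+T^{-2s}(L^2-L_T^2),\qquad L_T^2:=\inf_{f\in\mathcal D}\frac1{2\pi}\int_{-T}^T|t|^{2s}|f^{ft}|^2dt .$$
We claim that $L_T\uparrow L_*$ as $T\to\infty$. Otherwise, a subsequence of near-minimizers converges weakly to a probability measure $\nu$ on $I$, with $|\nu|_s<L_*$ by Fatou's lemma. Then $\nu^{ft}\in L^2$, so $\nu$ has a density in $\mathcal D$, which contradicts the definition of $L_*$. The upper bound follows.

For the lower bound, fix $\delta\in(0,1)$ with $2\delta<L^2-L_*^2$. There is $f_0\in\mathcal D_0$ with $|f_0|_s^2<L_*^2+\delta$. To obtain it, contract a near-minimizer slightly towards the origin, mollify it, and mix it with a small multiple of a fixed member of $\mathcal D_0$.

Apply Lemma 5 with $m>s$, $\phi=\phi_1$ and
$$\theta^2=\frac{L^2-L_*^2-2\delta}{t_n^{2s}\|\phi_1\|_2^2}.$$
The spectrum of $\phi_1$ concentrates at $\pm t_n$, so Lemma 5(a) gives $|v|_s=(1+o(1))t_n^s\|\phi_1\|_2$. Since $\theta\to0$,
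$$|f_\pm|_s^2\le|f_0|_s^2+2\theta|f_0|_{2s}\|v\|_2+\theta^2|v|_s^2\le L^2-\delta+o(1).$$
Thus, for large $n$, $f_\pm\in W^s(L,M)$ and the rules belong to $\mathcal S_{\alpha,\eta}$. By (8), the minimax risk is at least
$$(1-o(1))(L^2-L_*^2-2\delta)(1+\delta)^{-2s}T_n^{-2s}.$$
Let $\delta\to0$. □

**Proof of Corollary 1.** By (2),
$$h^{ft}=G_\alpha f^{ft}+(g^{ft}-1)\big((\rho-\alpha)f\big)^{ft}.$$
The last term has $L^2$ norm $O(\eta_n)$, because $\|f\|_2$ is bounded on $W^s(L,M)$. Consider the estimator with Fourier transform $\mathbb P_n^{ft}/G_\alpha$ on $|t|\le n^{1/(2s+1)}$ and zero elsewhere. Its risk is $O(n^{-2s/(2s+1)}+\eta_n^2)$. The better of this estimator and $\tilde f_n$ gives the upper bound.

The rule $\rho\equiv\alpha$ can be simulated from clean data, so the classical lower bound $n^{-2s/(2s+1)}$ for direct observations applies. The other term of the lower bound follows from the proof of Theorem 3, with $\theta=c\min\{\eta_n,T_n^{-s}\}$ and $c$ small. □

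## 4. Conclusions

The clean-data rates in the convolution structure density model depend on contamination being independent of the data. Without that assumption, a density with known compact support is not identifiable when $1/g^{ft}$ is a polynomial. Under (N1)–(N3) it can be estimated under every selection rule, up to the sharp frequency $T_n$. This cut-off determines the minimax rates over Besov balls and the exact risk over Sobolev balls.

The two alternatives cover all Gamma and symmetric Gamma laws, but not every noise. We have not treated, for example, Cauchy noise, higher dimensions, or selection that also depends on the noise values $Y_i$.
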